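# Which copulas can stay fixed in an elliptical joint chance constraint?

Claude

*Autonomous unpublished manuscript*

**Abstract** Nguyen, Lisser and Singh obtain a Nash equilibrium for games with elliptical joint chance constraints by assuming that the constraints have the same Archimedean copula at every strategy. We ask whether a random matrix with dependent rows can have this property. Let the strategy set have non-empty interior in $\mathbb R^d$, $d\ge2$. If the marginals are determined by their moments, the only candidate besides independence is the bivariate Frank copula. For normal rows with proportional covariances and large $d$, its largest attainable parameter is $2^{-d/2}$, up to polynomial factors. Heavy tails change the answer. For $t$ rows with $\nu$ degrees of freedom and strategies in a pointed cone, a copula whose density is close to $1$ in a smooth norm is attainable if and only if it satisfies finitely many explicit identities. When $\nu$ is irrational or $\nu\le2$, this gives dependent Archimedean models with any number of rows and arbitrary scale matrices. When $\nu<1$, every copula with a smooth positive density on the closed cube is attainable near any given non-zero strategy.

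**Keywords** Chance-constrained game · Elliptical distribution · Archimedean copula · Radon transform

**Mathematics Subject Classification** 90C15 · 62H05 · 44A12

## 1 Introduction

Since Nash [14], existence proofs for equilibria have usually relied on convex strategy sets. A joint chance constraint $\mathbb P(Vx\le D)\ge\alpha$ need not define such a set. Peng et al. [18] obtained equilibria when the rows of $V$ are independent and normal. To allow dependence, Houda and Lisser [8] and Cheng et al. [3] described the random vector $Vx$ by an Archimedean copula. Nguyen, Lisser and Singh [17] brought this model to games. Their equilibrium theorem assumes that the rows are elliptical and that the copula does not vary with $x$. Convexity has also been studied for wider classes of copulas [10] and for Gumbel–Hougaard copulas whose parameter depends on $x$ [16, 21].

In these works the copulas are part of the hypotheses. Sklar's theorem joins any marginals with any copula at a single strategy. It does not provide one matrix $V$ that does so at all strategies at once. A normal matrix with Kronecker product covariance has a constant copula, but that copula is Gaussian. We know of no earlier example with a dependent Archimedean copula on an open set of strategies, and of no criterion for one to exist.

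In this paper, we study this existence question. Let the strategy set $S\subset\mathbb R^d$, $d\ge2$, have non-empty interior.

1. For moment-determinate marginals, the assumption of [17] forces the independence copula as soon as there are three rows (Theorem 3.1). Two normal rows with proportional covariances admit a Frank copula, and we find the exact exponential rate at which its parameter range shrinks with $d$ (Theorem 3.2).
2. For $t_\nu$ rows and $S$ in a pointed cone, we characterize the attainable copulas in a smooth neighbourhood of independence (Theorem 3.3). For $\nu<1$, every smooth positive density is attainable on a sufficiently small $S$ (Theorem 3.4).
3. For $t_\nu$ rows with $\nu$ irrational or $\nu\le2$, and $S$ in a pointed cone, the assumption of [17] holds for dependent copulas with any number of rows (Theorem 3.5).

Two earlier theories are close to our methods. Projections in an open set of directions determine a law under a Carleman condition, and can fail to do so for heavy tails [1, 2, 4]. Also, finitely many moment conditions on a smooth function ensure that it is the Radon transform of a function with polynomial decay [11, 9]. Lemmas 3.1 and 3.2 are limited-angle variants of that principle. Our problem further requires several rows to be projected simultaneously, a positive joint law, exact row laws and the nonlinear Archimedean structure.

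Section 2 sets up the problem, Section 3 contains the results, and Section 4 lists what remains open. The longer technical proofs are in the appendices.

## 2 The model and preliminary results

### 2.1 Chance-constrained game

In the game of [17], each player chooses $x$ in a convex compact set $S\subset\mathbb R^d$ subject to $\mathbb P(Vx\le D)\ge\alpha$, and maximizes an expected payoff. We treat one player at a time and omit the player index. Throughout, $d\ge2$, and $V$ has $K\ge2$ rows
$$V^k=\mu^k+A_kX^k,\qquad A_k=(\Sigma^k)^{1/2},$$
where $\Sigma^k$ is positive definite and $X^k$ has a spherical density. For $x\ne0$, put
$$\sigma_k(x)=|A_kx|,\qquad \omega_k(x)=A_kx/\sigma_k(x),\qquad \xi^k(x)=X^k\cdot\omega_k(x).$$
The distribution function $F^k$ of $\xi^k(x)$ does not depend on $x$. The copula $C_x$ of $Vx$ is the distribution function of $U(x)=(F^k(\xi^k(x)))_{k\le K}$.

**Assumption A** ([17, Assumption 2]). *For all $x\in S\setminus\{0\}$, $C_x$ equals one strict Archimedean copula $\psi^{-1}(\sum_k\psi(u_k))$, and $\psi^{-1}$ is 4-monotonic.*

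**Definition 2.1** Fix the law of each row. A copula $C$ is *realizable on $S$* if some joint law of the rows gives $C_x=C$ for all $x\in S\setminus\{0\}$.

**Definition 2.2** The set $S$ is *pointed* if there is a vector $e$ with $e\cdot x\ge|x|$ on $S$.

Every subset of $\mathbb R^d_+$ is pointed, as is every convex compact set that avoids $0$.

### 2.2 Basic concepts and known results

**Proposition 2.1** ([17, Theorem 3.1]). *Let the random payoffs be continuous, concave in the player's own strategy, and of finite expectation. Let each player satisfy Assumption A. Suppose each $F^k$ has a continuous density whose product with $z^{r+1}$ is eventually strictly decreasing for some $r>1$. Then a Nash equilibrium exists at all confidence levels sufficiently close to $1$ at which the feasible sets are non-empty.*

The Frank copula with parameter $\theta\ne0$ has inverse generator $-\theta^{-1}\log(1-(1-e^{-\theta})e^{-t})$. A copula is *radially symmetric* if its law is invariant under $u\mapsto\mathbf 1-u$.

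**Proposition 2.2**

1. *A bivariate strict Archimedean copula determines its generator up to a positive factor [15].*
2. *If it is radially symmetric, it is the independence copula or a Frank copula [7].*
3. *A strict generator defines a $K$-dimensional copula if $(-1)^j(\psi^{-1})^{(j)}\ge0$ for $0\le j\le K$ [13].*
4. *A law on $\mathbb R^K$ is determined by its moments if its coordinate marginals are [19].*

Group the rows into classes with proportional scale matrices. Call $\mathbf n\in\mathbb N_0^K$ *balanced* if its sum over every class is even. We use multi-index notation, such as $\sigma^{\mathbf n}=\prod_k\sigma_k^{n_k}$.

**Lemma 2.1** *If $\mathbf n$ is balanced, $\sigma^{\mathbf n}$ is a homogeneous polynomial. Otherwise it agrees with no polynomial on any non-empty open set.*

*Proof.* A product of two real linear forms has a non-zero root when $d\ge2$. Hence each $\sigma_k^2$ is irreducible in $\mathbb R[x]$. By unique factorization, $\prod_k(\sigma_k^2)^{n_k}$ is a square exactly when $\mathbf n$ is balanced. In that case $\sigma^{\mathbf n}$ is a constant times a product of the quadratic forms $\sigma_k^2$. □

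Let $\mathbb P_0$ be the law under which the rows are independent, and $\mathbb E_0$ its expectation.

**Lemma 2.2** *Let $c$ be a copula density. Suppose a function $h$ of the rows satisfies $|h|\le1/(K+1)$ and*
$$\mathbb E_0[h\mid\xi(x)]=c(U(x))-1,\qquad x\in S\setminus\{0\}.\tag{1}$$
*Then the copula is realizable on $S$.*

*Proof.* Put $h_k=\mathbb E_0[h\mid X^k]$ and $p=1+h-\sum_kh_k\ge0$. Since $\mathbb E_0h=0$, we have $\mathbb E_0[p\mid X^k]=1$, so $p\,\mathbb P_0$ has the prescribed rows. Independence and the uniform margins of $c$ give $\mathbb E_0[h_k\mid\xi(x)]=\mathbb E_0[h\mid\xi^k(x)]=0$. Thus $\mathbb E_0[p\mid\xi(x)]=c(U(x))$. □

## 3 Existence of decision-independent copulas

### 3.1 Light-tailed rows

**Theorem 3.1** *Suppose that one of the following holds.*

*(a) $S$ has non-empty interior, and each $F^k$ has all moments and is determined by them.*

*(b) $S$ contains two non-zero vectors of opposite directions.*

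*If a strict Archimedean copula $C$ other than independence is realizable on $S$, then $K=2$ and $C$ is a Frank copula. In case (a), moreover, $\Sigma^1$ and $\Sigma^2$ are proportional and $C_x=C$ for every $x\ne0$.*

*Proof.* Let $Z$ have copula $C$ and marginals $F^k$. In case (a), $\sigma^{\mathbf n}(x)\,\mathbb E\,\xi(x)^{\mathbf n}$ is a polynomial, equal to $\sigma^{\mathbf n}(x)\,\mathbb EZ^{\mathbf n}$ on $S\setminus\{0\}$. By Lemma 2.1, $\mathbb EZ^{\mathbf n}=0$ for unbalanced $\mathbf n$. For every $\mathbf n$ the equality is therefore a polynomial identity. Proposition 2.2(4) gives $\xi(x)\overset d=Z$ for all $x\ne0$.

Since $\xi(-x)=-\xi(x)$, the copula $C$ is radially symmetric in both cases. By Proposition 2.2(1)–(2), its generator is a Frank generator. With $p=1-e^{-\theta}$, the trivariate Frank density is
$$\frac{\theta^2}{p^2}\,e^{-\theta(u_1+u_2+u_3)}\frac{1+w}{(1-w)^3},\qquad w=p^{-2}\prod_{k=1}^3(1-e^{-\theta u_k}).$$
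Its values at $(1,1,1)$ and $(0,0,0)$ have ratio $1+p\ne1$. Hence $K=2$.

Finally, a Frank copula is strictly positively or strictly negatively quadrant dependent. In case (a), Hoeffding's covariance formula gives $\mathbb EZ_1Z_2\ne0$, so $(1,1)$ is balanced. □

Case (a) covers all rows with an exponential moment, including normal and Laplace rows. The remaining Frank case does occur, but only for very weak dependence.

**Theorem 3.2** *There are absolute constants $c_1,c_2,d_0>0$ with the following property. Consider two normal rows with proportional scale matrices, and let $S$ have non-empty interior.*

1. *If $0<|\theta|\le c_1d^{-3/2}2^{-d/2}$, the Frank copula is realizable on $S$.*
2. *If $d\ge d_0$ and the Frank copula is realizable on $S$, then $|\theta|\le c_2\,d\,2^{-d/2}$.*

*Proof.* See Appendix A. □

### 3.2 Rows with a $t$ distribution

From now on the rows are *$t_\nu$ rows*, for a real $\nu>0$. This means that each $X^k$ has density $f_d(v)\propto\langle v\rangle^{-\nu-d}$, where $\langle v\rangle=(1+|v|^2)^{1/2}$. After rescaling, these are the $t$ and Pearson type VII laws of [17]. Each $\xi^k(x)$ has density $f(z)=\kappa\langle z\rangle^{-\nu-1}$ and distribution function $F$. Constants in $\lesssim$ may depend on $\nu,d,K,S$ and the scale matrices.

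Let $N=\lfloor\nu\rfloor$. For $0\le n\le N$, define finite signed measures on $[0,1]$ by
$$\ell_n(b)=\int z^n\,b(F(z))f(z)\,dz\quad(n<\nu),\qquad \ell_\nu(b)=b(1)+(-1)^\nu b(0)\quad(\nu\in\mathbb N).$$
Put $\ell_{\mathbf n}=\ell_{n_1}\otimes\dots\otimes\ell_{n_K}$. The relevant conditions on a copula density $c$ are
$$\ell_{\mathbf n}(c)=0\quad\text{for every unbalanced }\mathbf n\in\{0,\dots,N\}^K.\tag{2}$$

To show that (2) suffices near independence, we need two lemmas about a single row. Set
$$J=N+d+1,\qquad L_0=J+d+1,\qquad w_\nu(r)=\min(r^\nu,r^{-d-1}),$$
and write $\|b\|$ for the $\mathcal C^{L_0}[0,1]$ norm. For $p\in\{1,d\}$, call $g\in\mathcal C^{L_0}(\mathbb R^p)$ *null with constant $M$* if
$$|\partial^\alpha g(v)|\le M\langle v\rangle^{-\nu-p-|\alpha|}\quad(|\alpha|\le L_0),$$
$$\Big|\int_{|v|\le R}v^\alpha g(v)\,dv\Big|\le MR^{|\alpha|-\nu}\quad(|\alpha|\le N,\ R\ge1).$$

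**Lemma 3.1**

1. *If $g$ is null with constant $M$, then $|\partial^\alpha\hat g(T)|\lesssim M|T|^{-|\alpha|}w_\nu(|T|)$ for $T\ne0$ and $|\alpha|\le J$.*
2. *Let $0<\varepsilon\le1$. Let $G\in\mathcal C^J(\mathbb R^d\setminus\{0\})$ be supported in a cone of solid angle $O(\varepsilon^{d-1})$. Suppose $G(-T)=\overline{G(T)}$ and $|\partial^\alpha G(T)|\le M(\varepsilon|T|)^{-|\alpha|}w_\nu(|T|)$ for $|\alpha|\le J$. Then $G=\hat g$ for a real $g$ with $|g|\lesssim M\varepsilon^{-1-\nu}f_d$.*

*Proof.* See Appendix B. □

For a unit vector $\omega$, let $\mathcal R_\omega g(z)$ be the integral of $g$ over $\{v\cdot\omega=z\}$. Its Fourier transform is $r\mapsto\hat g(r\omega)$, and
$$\mathbb E_0\big[(g/f_d)(X^k)\mid X^k\cdot\omega=z\big]=\mathcal R_\omega g(z)/f(z).\tag{3}$$
A *lift of size $M$* of a pair $(Y,\beta)$ in row $k$ is a function $g$ such that $|g|\le Mf_d$ and $\mathcal R_{\omega_k(x)}g=Y(x)\beta$ for all $x\in S\setminus\{0\}$.

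**Lemma 3.2** *Let $S$ be pointed. There are functions $\rho_0,\dots,\rho_N$ on $\mathbb R$ such that:*

1. *For $b\in\mathcal C^{L_0}[0,1]$, the function $b(F)f-\sum_n\ell_n(b)\rho_n$ is null with constant $\lesssim\|b\|$.*
2. *If $P$ is a homogeneous polynomial of degree $n\le N$, then $(P/\sigma_k^n,\rho_n)$ has a lift of finite size in row $k$.*
3. *Let $Y$ be smooth and homogeneous of degree $0$ on $\{e\cdot x>0\}$. If $\beta$ is null with constant $M$, then $(Y,\beta)$ has a lift of size $O_Y(M)$ in every row.*

*Proof.* See Appendix C. □

Part 3 is the effect of heavy tails: a null factor can carry any smooth dependence on the direction of $x$. It can therefore cancel the dependence on $x$ of all the other rows.

Put $L=K(L_0+1)+1$. Extend $\varphi\in\mathcal C^L([0,1]^K)$ to a periodic function of comparable norm on a larger cube. Its real Fourier series gives
$$\varphi=\sum_jb_{j,1}\otimes\dots\otimes b_{j,K},\qquad\sum_j\prod_k\|b_{j,k}\|\lesssim\|\varphi\|_{\mathcal C^L}.\tag{4}$$

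**Theorem 3.3** *Consider $t_\nu$ rows with arbitrary scale matrices, and a copula with a density $c$ that is continuous on $[0,1]^K$.*

1. *If $S$ has non-empty interior and the copula is realizable on $S$, then (2) holds.*
2. *If $S$ is pointed, there is $\delta>0$, independent of $c$, such that (2) and $\|c-1\|_{\mathcal C^L}\le\delta$ imply realizability on $S$.*

*Proof.* **Part 1.** Take a closed ball $B\subset S\setminus\{0\}$. Choose $\eta>0$ so that, for all $v$ and $k$, the set $\{x\in B:|v\cdot\omega_k(x)|<\eta|v|\}$ has relative volume at most $1/(2K)$. Average over $B$ and use the boundedness of $c$. For nondecreasing $\phi_k\ge0$, this gives
$$\mathbb E\prod_k\phi_k(|X^k|)\le2\|c\|_\infty\prod_k\int\phi_k(|z|/\eta)f(z)\,dz.\tag{5}$$

Fix $\mathbf n\in\{0,\dots,N\}^K$, let $I=\{k:n_k=\nu\}$, and define
$$P_R(x)=\sigma^{\mathbf n}(x)\,\mathbb E\big[\xi(x)^{\mathbf n};\ |X^k|\le R\text{ for all }k\in I\big].$$
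By (5), this is a polynomial of degree at most $|\mathbf n|$ with finite coefficients. Define $\tilde P_R$ in the same way, with $|\xi^k(x)|\le R$ in place of $|X^k|\le R$. Since $|\xi^k|\le|X^k|$, on $B$ we have
$$|P_R-\tilde P_R|\lesssim\sum_{k\in I}\mathbb E\Big[R^\nu\mathbf 1_{\{|X^k|>R\}}\prod_{l\in I\setminus\{k\}}\min(|X^l|,R)^\nu\prod_{l\notin I}|X^l|^{n_l}\Big].$$
By (5), this is $O((\log R)^{|I|-1})$, and it is zero if $I$ is empty.

For integer $\nu$, the image under $F$ of $(\kappa\log R)^{-1}z^\nu f(z)\mathbf 1_{\{|z|\le R\}}dz$ has bounded variation and converges weakly to $\ell_\nu$. Hence $(\kappa\log R)^{-|I|}P_R\to\ell_{\mathbf n}(c)\sigma^{\mathbf n}$ pointwise on $B$. A pointwise limit of polynomials of bounded degree is a polynomial, so Lemma 2.1 gives (2).

**Part 2.** Apply (4) to $c-1$ and split every factor by Lemma 3.2(1). Then $(c-1)(F(z_1),\dots,F(z_K))\prod_kf(z_k)$ equals
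$$\sum_{\mathbf n}\ell_{\mathbf n}(c-1)\prod_k\rho_{n_k}(z_k)\tag{6}$$
plus a series of products, each containing at least one null factor. If $g_k$ lifts $(Y_k,\beta_k)$ in row $k$, then (3) and independence give
$$\mathbb E_0\Big[\prod_k\frac{g_k}{f_d}(X^k)\ \Big|\ \xi(x)=z\Big]=\prod_kY_k(x)\,\prod_k\frac{\beta_k(z_k)}{f(z_k)}.$$

Consider a product with a null factor. Give each factor $\rho_{n_k}$ the multiplier $Y_k=(e\cdot x/\sigma_k(x))^{n_k}$. Give one null factor the reciprocal of the product of these multipliers, and give the other null factors the multiplier $1$. Then $\prod_kY_k=1$. Only finitely many multipliers occur, so by Lemma 3.2 and (4) the resulting functions of the rows have total supremum norm $\lesssim\delta$.

Now consider (6). An unbalanced $\mathbf n$ has an odd entry, so $\ell_{\mathbf n}(1)=0$, and its term vanishes by (2). For balanced $\mathbf n$, expand the polynomial $\sigma^{\mathbf n}$ in monomials and split each monomial into factors of degrees $n_1,\dots,n_K$. This writes $1$ as a finite sum of products $\prod_kP_k/\sigma_k^{n_k}$, each of which is lifted by Lemma 3.2(2). The coefficient $\ell_{\mathbf n}(c-1)$ is $O(\delta)$.

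Adding all the terms gives a function $h$ with $|h|\lesssim\delta$ that satisfies (1). Lemma 2.2 applies for small $\delta$. □

**Corollary 3.1** *Consider $t_\nu$ rows and a pointed $S$ with non-empty interior. For all sufficiently small $\theta>0$, the $K$-dimensional Frank copula is realizable on $S$ if and only if either $\nu<1$, or $K=2$ and the scale matrices are proportional.*

*Proof.* The $r$-dimensional Frank density is smooth in $(\theta,u)$ near $\theta=0$, and equals
$$1+\frac\theta2\Big(2^r\prod_ku_k-2\sum_ku_k+r-1\Big)+O(\theta^2).$$
It therefore suffices to test (2). For $\nu<1$ there is no condition. For two rows with proportional scale matrices, (2) follows from radial symmetry.

In the other cases, $\ell_1(1)=0$ and $\ell_1(u)>0$. For $r\ge2$, applying $\ell_1^{\otimes r}$ to the density gives $2^{r-1}\theta\,\ell_1(u)^r+O(\theta^2)\ne0$. This violates (2), with $r=3$ if $K\ge3$ and with $r=2$ otherwise. □

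For $\nu<1$, strong dependence is also possible on a small strategy set.

**Theorem 3.4** *Consider $t_\nu$ rows with $\nu<1$, and let $x_0\ne0$. Every copula with a positive density $c\in\mathcal C^L([0,1]^K)$ is realizable on some neighbourhood of $x_0$. This includes the Frank copulas for all $K$ and all $\theta>0$.*

*Proof.* In row $k$, choose coordinates $v=(v_1,v')$ in which $\omega_k(x_0)=e_1$. Let $\chi_0:\mathbb R^{d-1}\to[0,1]$ be smooth, even, supported in the unit ball and equal to $1$ near $0$. Put $\chi(v)=\chi_0(v'/(R\langle v_1\rangle))$. Under $f_d$, the vector $v'/\langle v_1\rangle$ is independent of $v_1$. So $\eta=\mathbb E[\chi\mid v_1]$ is a constant, and $\eta\to1$ as $R\to\infty$.

For $b\in\mathcal C^{L_0}[0,1]$ with integral $\bar b$, set
$$\beta=(b(F)-\bar b)f,\qquad g(v)=\eta^{-1}\chi(v)\,(b(F(v_1))-\bar b)\,f_d(v).$$
Then $\mathcal R_{e_1}g=\beta$. Both functions have integral zero, $N=0$, and $\langle v\rangle$ is comparable to $\langle v_1\rangle$ on the support of $\chi$. Hence both are null with constant $O_R(\|b\|)$.

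The difference $\Delta(T)=\hat\beta(\operatorname{sgn}(T_1)|T|)-\hat g(T)$ is even in $T'$ and vanishes when $T'=0$. It therefore vanishes there to second order. By Lemma 3.1(1), the function $\chi_0(T'/(\varepsilon T_1))\Delta(T)$ satisfies the hypotheses of Lemma 3.1(2) with $M=O_R(\varepsilon^2\|b\|)$. So it is the Fourier transform of a function $g^*$ with $|g^*|\le O_R(\varepsilon^{1-\nu}\|b\|)f_d$. Moreover, $\mathcal R_\omega(g+g^*)=\beta$ for all $\omega$ in a neighbourhood of $e_1$ that does not depend on $b$.

Define linear maps
$$\Lambda b=\bar b+(g+g^*)/f_d,\qquad\Lambda_0b=(1-\chi)\,\bar b+\chi\,b(F(v_1)).$$
They satisfy
$$|\Lambda b-\Lambda_0b|\le\big(2(\eta^{-1}-1)+O_R(\varepsilon^{1-\nu})\big)\|b\|.$$
Apply them in every variable of $c$, using (4). Since $\Lambda_0$ averages values, $\Lambda_0^{\otimes K}c\ge\min c>0$. Taking $R$ large and then $\varepsilon$ small gives $p=\Lambda^{\otimes K}c>0$.

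We have $\int(\Lambda b)f_d=\bar b$, and $c$ has uniform margins. Hence $\mathbb E_0[p\mid X^k]=\Lambda1=1$. By (3), $\mathbb E_0[p\mid\xi(x)]=c(U(x))$ for $x$ near $x_0$. Thus $p\,\mathbb P_0$ is the required law. □

### 3.3 Archimedean copulas and Nash equilibrium

For $t_\nu$ rows, Proposition 2.1 needs $\nu>1$. In that range, Corollary 3.1 excludes weak Frank dependence among three rows. We therefore solve (2) with other generators. For integers $\lambda\ge2$, put
$$a_n(\lambda)=\ell_n(\lambda u^{\lambda-1}),\qquad1\le n\le N.$$
For $n<\nu$, this is the $n$th moment of the maximum of $\lambda$ independent variables with law $F$.

**Lemma 3.3** *If $\nu$ is irrational or $\nu\le2$, no non-zero polynomial vanishes at $(a_1(\lambda),\dots,a_N(\lambda))$ for all integers $\lambda\ge2$.*

*Proof.* See Appendix D. □

**Theorem 3.5** *Consider any number $K\ge2$ of $t_\nu$ rows with arbitrary scale matrices, where $\nu$ is irrational or $\nu\le2$. Let $S$ be pointed. Then there are families, with arbitrarily many parameters, of distinct strict Archimedean copulas that are realizable on $S$ and are neither independence nor Frank copulas. Their inverse generators are 4-monotonic polynomials in $e^{-t}$.*

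*Proof.* Fix an integer $R\ge2$. For small $\varepsilon=(\varepsilon_2,\dots,\varepsilon_R)$, the polynomial
$$H(w)=w+\sum_{\lambda=2}^R\varepsilon_\lambda(w^\lambda-w)=\sum_{\lambda=1}^R\pi_\lambda w^\lambda$$
is an increasing diffeomorphism of $[0,1]$. Let $G$ be its inverse, and put $\psi^{-1}(t)=H(e^{-t})$. For $j\le\max(K,4)$ and small $\varepsilon$,
$$(-1)^j(\psi^{-1})^{(j)}(t)=\sum_\lambda\pi_\lambda\lambda^je^{-\lambda t}>0.$$
So $\psi$ generates a strict copula, with density
$$c_\varepsilon(u)=\sum_\lambda\pi_\lambda\prod_k(G^\lambda)'(u_k).$$
This is the frailty formula of [12] with signed weights. The density is smooth in $(\varepsilon,u)$, and $c_0=1$.

Let $\bar\ell_n=\ell_n-\ell_n(1)\ell_0$. For each multiset $\{n_1,\dots,n_r\}$ from $\{1,\dots,N\}$ with $2\le r\le K$, impose
$$\sum_\lambda\pi_\lambda\prod_{i=1}^r\bar\ell_{n_i}\big((G^\lambda)'\big)=0.\tag{7}$$
For $r=1$ the equation holds automatically, because $\sum_\lambda\pi_\lambda G^\lambda(u)=u$. Expanding $\ell_n=\bar\ell_n+\ell_n(1)\ell_0$, we see that (7) implies $\ell_{\mathbf n}(c_\varepsilon)=\ell_{\mathbf n}(1)$ for all $\mathbf n$. This gives (2), whatever the scale matrices.

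The term $\lambda=1$ in (7) is $O(|\varepsilon|^2)$, since $\bar\ell_n(1)=0$ and $r\ge2$. Hence $\varepsilon=0$ solves (7), and the derivative of the left side with respect to $\varepsilon_\lambda$ at $0$ is
$$\prod_{i=1}^r\big(a_{n_i}(\lambda)-\ell_{n_i}(1)\big).$$
By Lemma 3.3, these finitely many sequences in $\lambda$ are linearly independent. For large $R$ the Jacobian therefore has full rank. By the implicit function theorem, the solutions near $0$ form a manifold whose codimension does not depend on $R$. For $\nu<1$ there are no equations and every $\varepsilon$ is a solution. Theorem 3.3(2) realizes all sufficiently small solutions.

If two functions $H,\tilde H$ give the same copula, then $\tilde H(w)=H(w^s)$ for some $s>0$, by Proposition 2.2(1). When both have a finite non-zero derivative at $0$, this forces $s=1$. So distinct $\varepsilon$ give distinct copulas, and only $\varepsilon=0$ gives independence. None is a Frank copula, because $-\theta^{-1}\log(1-(1-e^{-\theta})w)$ is not a polynomial. □

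**Corollary 3.2** *Let the payoffs be as in Proposition 2.1. Give each player a pointed convex compact strategy set and any number $K\ge2$ of $t_\nu$ rows, where $\nu>1$ is irrational or at most $2$. Then each player's rows admit a joint law that satisfies Assumption A with a dependent copula. The resulting game has a Nash equilibrium at all sufficiently high confidence levels with non-empty feasible sets.*

*Proof.* Apply Theorem 3.5 to each player. For $1<r<\nu$, the function $z^{r+1}f(z)$ is eventually strictly decreasing, so Proposition 2.1 applies. □

## 4 Conclusion

With three or more normal or Laplace rows and a full-dimensional strategy set, Assumption A describes only the independence copula. With $t_\nu$ rows on a pointed set, it covers many dependent models when $\nu$ is irrational or $\nu\le2$. Since $\nu$ can be arbitrarily large, no finite number of moments can replace determinacy in Theorem 3.1(a). Theorem 3.1(b) shows that some restriction on the directions in $S$ is necessary.

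We have not proved Theorem 3.5 for rational $\nu>2$. Theorem 3.3 holds there, and only Lemma 3.3 is missing. Copulas far from independence when $\nu\ge1$, and the polynomial gap in Theorem 3.2, also remain open.

## Appendices

### Appendix A: Proof of Theorem 3.2

All constants here are absolute. Since $\omega_1=\omega_2=\omega$, we have $\xi=X\omega$, where $X$ is a $2\times d$ matrix with standard normal rows. Put $\tau=\theta/4$, $a=\operatorname{erf}(z_1/\sqrt2)$ and $b=\operatorname{erf}(z_2/\sqrt2)$. The Frank density at $(\Phi(z_1),\Phi(z_2))$ is
$$c=\tau\coth\tau\,\big[\cosh\tau a\,\cosh\tau b-\coth\tau\,\sinh\tau a\,\sinh\tau b\big]^{-2}.\tag{8}$$
We also use the classical identity
$$\operatorname{erf}^2(z/\sqrt2)=1-\frac4\pi\int_0^1\frac{e^{-z^2(1+t^2)/2}}{1+t^2}\,dt.\tag{9}$$

**Part 1.** A column can always be deleted, so assume $d=2m+1$.

*Step 1: an inversion formula.* Let $T_r$ be the Mehler operator on $\mathbb R^2$, which multiplies Hermite components of degree $n$ by $r^n$. For unit vectors $u,\omega$, we have $\mathbb E_0[\varphi(Xu)\mid X\omega]=T_{u\cdot\omega}\varphi(X\omega)$. With $du$ the uniform law on the sphere, $\int(u\cdot\omega)^{2k}du=(\tfrac12)_m/(k+\tfrac12)_m$, in rising factorials. For even $\varphi$, define
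$$\mathcal M\varphi=\frac1{(1/2)_m}\,\partial_w^m\big[w^{m-1/2}\,T_{\sqrt w}\,\varphi\big]_{w=1}.$$
Suppose $T_{\sqrt w}\varphi(z)$ extends holomorphically near $w=1$, boundedly in $z$. Then $\mathcal M$ multiplies the component of degree $2k$ by $(k+\frac12)_m/(\frac12)_m$. Therefore
$$h=\int\mathcal M\varphi(Xu)\,du\quad\text{satisfies}\quad\mathbb E_0[h\mid X\omega]=\varphi(X\omega)\ \text{ for all }\omega.\tag{10}$$

*Step 2: bounds.* Let $E_s(z)=e^{-sz^2/2}$ and $O_s(z)=\operatorname{erf}(z\sqrt{s/2})$. With $q=1+s(1-w)$, Gaussian integration gives
$$T_{\sqrt w}E_s=q^{-1/2}E_{sw/q},\qquad T_{\sqrt w}O_s=O_{sw/q}.$$
Let $j\ge1$, $0\le s\le j$ and $|w-1|\le\varrho=m/((m+1)j)$. Then $|q|\ge1/(m+1)$ and $\operatorname{Re}(q/w)\ge(1-s\varrho)/(1+\varrho)>0$. The function erf is bounded on $|\arg z|\le\pi/4$. So for $\varphi=E_s\otimes E_{s'}$ or $O_s\otimes O_{s'}$ with $s,s'\le j$, Cauchy's estimate gives
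$$\|\mathcal M\varphi\|_\infty\lesssim\frac{m!}{(1/2)_m}(m+1)(1+1/\varrho)^m\lesssim m^{3/2}(1+j)^m\le m^{3/2}2^{jm}.$$

By (9), $a^{2l}=\int E_s\,d\mu_l(s)$ for a signed measure $\mu_l$ on $[0,2l]$ of variation at most $2^l$. Differentiation then shows that
$$a^{2l+1}=(2l+1)\int(1+s)^{-1/2}O_{1+s}\,d\mu_l(s).$$
Hence $\|\mathcal M(a^kb^l)\|_\infty\lesssim4^jm^{3/2}2^{jm}$ whenever $k,l\le j$ and $k+l$ is even.

*Step 3: summation.* Every monomial $\tau^ja^kb^l$ in the bracket of (8) has $k,l\le j$ and $k+l$ even. This property is preserved by products and inversion, so it holds for $c$. Also, $c$ is holomorphic and bounded for small $|\tau|$ and $|a|,|b|\le1$, and $c=1$ at $\tau=0$. Its coefficients thus grow at most geometrically in $j$. For some constant $A$,
$$\|\mathcal M(c-1)\|_\infty\lesssim m^{3/2}\sum_{j\ge1}(A|\tau|2^m)^j.$$
This is at most $1/3$ when $c_1$ is small. Now (10) and Lemma 2.2 apply.

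**Part 2.** Changing the sign of a row, assume $\tau>0$. By Theorem 3.1, $X\omega$ has the same law, that of $Z$, for every unit $\omega$. Deleting a column if necessary, assume $d=2m+4$.

*Step 1: monotonicity along rays.* This is a classical feature of spherical marginals; compare [5]. Take $u$ uniform on the sphere and independent of $X$. Then
$$Z\overset d=Xu\overset d=(XX^T)^{1/2}(u_1,u_2)^T=\sqrt B\,W,$$
where $B=u_1^2+u_2^2$ has density $(m+1)(1-t)^m$ and is independent of $W$. On any angular sector, the density of $|Z|^2$ is therefore a positive mixture of functions $(1-y/s)_+^m$. Any such mixture $g$ satisfies, in the sense of distributions on $(0,\infty)$,
$$(-1)^jg^{(j)}\ge0\quad(j\le m),\qquad g^{1/m}\text{ is convex}.\tag{11}$$
The second property is Minkowski's inequality. Both survive locally uniform limits. Shrinking the sector to the diagonal and using (8), we obtain (11) for
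$$g(y)=e^{-y}(1-q(y))^{-2},\qquad q=(\coth\tau-1)\sinh^2(\tau a),\qquad a=\operatorname{erf}\sqrt{y/2}.$$

*Step 2: $\tau$ is small.* The function $Q=-2\log(1-q)$ is increasing, with values in $[0,\log4]$. By (11), $Q'\le1$ and $Q''\ge-(Q'-1)^2/m\ge-1/m$. Integrating to the right of any point gives $m\,Q'(y)^2/2\le\log4$.

Mills' inequality gives $a'\ge(1-a)/2$. Hence
$$Q'\ge2q'\ge(\coth\tau-1)\,\tau(1-a)\sinh(2\tau a).$$
At $a=\tau/(1+\tau)$, the right side is a positive continuous function of $\tau$ with limit $e^{-2}$ at infinity. So for every $\tau_0>0$, realizability forces $\tau<\tau_0$ once $m$ is large.

*Step 3: the exponential bound.* By (9), $a^2$ is entire in $y$ and $|a^2|\le2e^{|y|}$. For complex $y$ with $\tau e^{|y|}$ small,
$$g(y)=e^{-y}+2\tau e^{-y}a^2+O(\tau^2e^{3|y|}).$$
Let $j$ be the least positive integer with $\tau2^j\ge j+1$. For small $\tau$ we have $\tau2^j\le2j$. As $\tau\to0$, it follows that $j\to\infty$ and $\tau e^{j/3}\to0$. Cauchy's estimate on $|y|=j/3$ gives
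$$(-1)^jg^{(j)}(0)=1+2\tau-\frac{8\tau}\pi\int_0^1\frac{((3+t^2)/2)^j}{1+t^2}\,dt+O(\tau^2\sqrt j\,3^j).$$
Since $(3+t^2)/2\ge2t$, the integral is at least $2^{j-1}/(j+1)$. The error is $O(j^{5/2}(3/4)^j)$. The right side is thus at most $1-4/\pi+o(1)$, which is negative for small $\tau$. By (11), $j>m$. Hence $\tau2^m<m+1$. □

### Appendix B: Proof of Lemma 3.1

**Part 1.** For $|T|\le1$, split the Fourier integral at $R=1/|T|$. The outer part is $O(MR^{-\nu})$. In the inner part, expand $e^{iT\cdot v}$ to order $N$. The term of order $n$ is $O(M|T|^nR^{n-\nu})$, and the remainder is $O(M|T|^{N+1}R^{N+1-\nu})$. For $|T|\ge1$, integrate by parts $d+1$ times. Thus $|\hat g(T)|\lesssim Mw_\nu(|T|)$.

By the divergence theorem, $g\mapsto\partial_i(v_jg)$ preserves both bounds defining a null function, with the loss of one derivative. On the Fourier side this operator is $-T_i\partial_j$. Applying such operators up to $J$ times gives the derivative bounds.

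**Part 2.** Use a smooth dyadic partition of unity. After $J$ integrations by parts, the piece of $G$ at $|T|\asymp2^i$ has inverse transform
$$\lesssim M\varepsilon^{d-1}2^{id}w_\nu(2^i)(1+\varepsilon2^i|v|)^{-J}.$$
Since $J>\nu+d$, the sum over $i\in\mathbb Z$ is
$$\lesssim M\varepsilon^{d-1}(1+\varepsilon|v|)^{-\nu-d}\lesssim M\varepsilon^{-1-\nu}f_d(v).$$
The symmetry of $G$ makes the inverse transform real. □

### Appendix C: Proof of Lemma 3.2

For $n<\nu$, let $\gamma$ be a radial Schwartz function with $\hat\gamma=1$ near $0$. For $n=\nu$, let $\gamma=\langle v\rangle^{-d}$. In both cases $\gamma_1=\mathcal R_\omega\gamma$ does not depend on $\omega$. In the second case it is a multiple of $\langle z\rangle^{-1}$. Let $\rho_n$ be the multiple of $\gamma_1^{(n)}$ with the following normalization.

- If $n<\nu$, then $\int z^j\rho_n=\delta_{jn}$ for all $j\ge0$.
- If $n=\nu$, then $z^\nu\rho_\nu(z)=\kappa/(2|z|)+O(|z|^{-3})$. Its moments of order $j<\nu$ vanish by integration by parts.

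**Part 1.** The derivative bounds follow from the chain rule and $|f^{(j)}|\lesssim\langle z\rangle^{-\nu-1-j}$. For $j<\nu$, the full moment of $b(F)f-\sum\ell_n(b)\rho_n$ is zero, so the truncated moment is $O(\|b\|R^{j-\nu})$. For integer $\nu$,
$$\int_{-R}^Rz^\nu b(F)f\,dz=\kappa\,\ell_\nu(b)\log R+O(\|b\|),$$
and the term $\ell_\nu(b)\rho_\nu$ cancels the logarithm.

**Part 2.** Put $\tilde P(\omega)=P(A_k^{-1}\omega)$. Then $|\tilde P(\partial)\gamma|=O(f_d)$. Derivatives tangent to a hyperplane integrate to zero over it, so $\mathcal R_\omega(\tilde P(\partial)\gamma)=\tilde P(\omega)\gamma_1^{(n)}$. Finally, $\tilde P(\omega_k(x))=P(x)/\sigma_k(x)^n$.

**Part 3.** The directions $\omega_k(x)$, $x\in S\setminus\{0\}$, lie in a compact subset of the open hemisphere $\{A_k^{-1}e\cdot\omega>0\}$. Choose a smooth $\tilde Y$ on the sphere with $\tilde Y(\omega_k(x))=Y(x)$ and $\tilde Y(-\omega_k(x))=0$ for these $x$. Set
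$$G(T)=\tilde Y(T/|T|)\,\hat\beta(|T|)+\tilde Y(-T/|T|)\,\hat\beta(-|T|).$$
By Lemma 3.1 with $\varepsilon=1$, $G=\hat g$ for a real $g$ with $|g|\le O_Y(M)f_d$. For either sign of $r$, we have $G(r\omega_k(x))=Y(x)\hat\beta(r)$. So $g$ is a lift. □

### Appendix D: Proof of Lemma 3.3

For $\nu<1$ there is nothing to prove. For $1\le\nu<2$, we have $N=1$ and $a_1(\lambda)\to\infty$. For the other cases, put
$$\gamma_n(\lambda)=\frac{\Gamma(\lambda+1)}{\Gamma(\lambda+1-n/\nu)},$$
and call a sequence *flat* if it is $O(\lambda^{-A})$ for every $A$.

*Claim. Let $0,1/\nu,\dots,M/\nu$ be distinct modulo $1$. A non-empty finite sum of terms $R_{\mathbf j}(\lambda)\prod_{n=1}^M\gamma_n^{j_n}$, with distinct $\mathbf j\in\mathbb Z^M$ and non-zero rational functions $R_{\mathbf j}$, is not flat.*

We adapt the standard argument for dissimilar hypergeometric terms [20]. Take a flat sum $T_1+\dots+T_r$ with $r$ minimal. A single term is not flat, so $r\ge2$. The quotient $Q_i=T_i(\lambda+1)/T_i(\lambda)$ is rational, and $\sum_{i\ge2}(Q_i-Q_1)T_i$ is flat. Minimality gives $Q_2=Q_1$.

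However, $\gamma_n(\lambda+1)/\gamma_n(\lambda)=(\lambda+1)/(\lambda+1-n/\nu)$. So the number of poles minus the number of zeros of $Q_i$ in $n/\nu+\mathbb Z$ is the exponent of $\gamma_n$ in $T_i$. Then $T_1$ and $T_2$ have the same exponents, a contradiction. This proves the claim.

For $\nu=2$, direct integration gives
$$a_1(\lambda)=\frac{\sqrt\pi}2\,(\lambda-1)\frac{\Gamma(\lambda-1/2)}{\Gamma(\lambda)},\qquad a_2(\lambda)=\lambda.$$
Thus $a_1$ is a rational function divided by $\gamma_1$, and the claim applies with $M=1$.

Let $\nu$ be irrational. Near infinity, $z^\nu(1-F(z))$ is analytic in $1/z$, with a positive limit. Inverting this relation gives, for small $s$,
$$F^{-1}(1-s)^n=\sum_{j\ge0}q_{n,j}\,s^{(j-n)/\nu},\qquad q_{n,0}>0.$$
In $a_n(\lambda)=\lambda\int_0^1F^{-1}(u)^nu^{\lambda-1}du$, the region away from $u=1$ is exponentially small. Beta integrals therefore give the asymptotic expansion
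$$a_n(\lambda)\sim\sum_{j\ge0}q_{n,j}\,\Gamma\Big(1+\frac{j-n}\nu\Big)\gamma_{n-j}(\lambda).$$
Each $\gamma_i$ is asymptotic to $\lambda^{i/\nu}$ times a series in $1/\lambda$ [6].

Suppose $P(a_1,\dots,a_N)=0$ with $P\ne0$. Give the $n$th variable weight $n$, and let $P_w$ be the part of $P$ of highest weight $w$. The expansion of $P(a)$ contains only powers $\lambda^{i/\nu-l}$ with integers $i\le w$ and $l\ge0$. Since $\nu$ is irrational, different pairs $(i,l)$ give different exponents. Hence every coefficient vanishes.

The terms with $i=w$ form the whole expansion of $P_w(\kappa_1\gamma_1,\dots,\kappa_N\gamma_N)$, where $\kappa_n=q_{n,0}\Gamma(1-n/\nu)>0$. That sequence is therefore flat, which contradicts the claim with $M=N$. □
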